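# Principal Angles and the Reverse Order Law for the Moore–Penrose Pseudoinverse of Any Number of Complex Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribe the row and column spaces of $n$ complex matrices and the rank of their product. We determine exactly when the matrices can be chosen so that $(A_1\cdots A_n)^+=A_n^+\cdots A_1^+$. For two factors it is known that the principal angles between $\mathcal C(A_1^*)$ and $\mathcal C(A_2)$ must be $0$ or $\pi/2$. For more factors other angles occur, and only their multiplicities matter: besides the obvious rank inequalities, an explicit integer vector must be a root of a Kac–Moody algebra. This can be tested by sorting and subtracting integers, and the answer is the same if only the first Penrose equation is required. We obtain explicit inequalities for three factors, and show that no finite system of linear inequalities suffices for five. For real matrices the condition is necessary for all $n$ and sufficient for $n\le 3$.

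## 1. Introduction

For a matrix $A$ over $\mathbb K=\mathbb R$ or $\mathbb C$, the equations of Penrose [11]

$$AXA=A,\qquad XAX=X,\qquad (AX)^*=AX,\qquad (XA)^*=XA$$

have exactly one common solution, the pseudoinverse $A^+$. A solution of the first equation alone is a $\{1\}$-inverse. The *reverse order law*

$$(A_1\cdots A_n)^+=A_n^+\cdots A_1^+ \tag{1.1}$$

fails in general. For $n=2$ it was characterized by Greville [5]. Kędzierski [9] gave a constructive and geometric version: the principal angles between $\mathcal C(A_1^*)$ and $\mathcal C(A_2)$ must lie in $\{0,\pi/2\}$, and the intersection of these spaces must be spanned by singular vectors of each factor. So for two factors we know which row and column spaces are compatible with the law.

This description breaks down for three factors. For example,

$$A=C^*=\begin{bmatrix}1&0&1\end{bmatrix},\qquad B=\begin{bmatrix}2&1&0\\3&2&0\\0&0&0\end{bmatrix},\qquad (ABC)^+=C^+B^+A^+=\tfrac12,$$

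although the angle between $\mathcal C(A^*)$ and $\mathcal C(B)$ and the angle between $\mathcal C(B^*)$ and $\mathcal C(C)$ both equal $\pi/4$. The classical criterion for three factors is the following.

**Theorem 1.1 (Hartwig [6]).** *Let $P=A^+ABCC^+$ and $Q=CC^+B^+A^+A$. Then $(ABC)^+=C^+B^+A^+$ if and only if $PQP=P$, $QPQ=Q$, and the matrices $A^*APQ$ and $QPCC^*$ are Hermitian.*

It was sharpened in [4], and Tian [12] gave a rank criterion for any number of factors. These results test given matrices. They do not say which subspaces can occur, and to our knowledge this has not been determined for any $n\ge3$. We determine it for all $n$ over $\mathbb C$.

Fix $n\ge2$ and put $m=n-1$. A *configuration* consists of subspaces $\mathcal U_i\subset\mathbb K^{d_{i-1}}$ and $\mathcal V_i\subset\mathbb K^{d_i}$ with $\dim\mathcal U_i=\dim\mathcal V_i=r_i$, for $i=1,\dots,n$. Matrices $A_1,\dots,A_n$ *belong* to it if $\mathcal C(A_i)=\mathcal U_i$ and $\mathcal C(A_i^*)=\mathcal V_i$.

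For $i\le m$ consider the principal angles between $\mathcal V_i$ and $\mathcal U_{i+1}$. Call an angle *oblique* if it lies in $(0,\pi/2)$. Let $\mu_{i0}\ge0$ be the number of zero angles. Let $\theta_{i1}<\dots<\theta_{i\ell_i}$ be the distinct oblique angles, with multiplicities $\mu_{i1},\dots,\mu_{i\ell_i}$. Put

$$t_i=\mu_{i1}+\dots+\mu_{i\ell_i},\qquad \rho_i=\mu_{i0}+t_i .$$

Thus $\rho_i=\operatorname{rank}A_iA_{i+1}$. Let $D_i$ be the $\rho_i\times\rho_i$ diagonal matrix of nonzero squared cosines. For a proposed rank $r\ge0$ of the product, put

$$k_i=\rho_i-r,\qquad \delta=r+\sum_{i=2}^{n-1}r_i-\sum_{i=1}^{m}\rho_i,\qquad r_*=\min\Big(r,\Big\lfloor\frac{\delta+t_1+\dots+t_m}{2}\Big\rfloor\Big).$$

The number $\delta$ is the slack in the Frobenius rank inequality.

When $\delta$ and all $k_i$ are nonnegative, define a graph $\mathcal G$ as follows. Take a star with centre $0$ and arms $0-[i,1]-\dots-[i,\ell_i]$. Add a vertex $\infty$, joined to $0$ by $\delta$ edges and, if $\ell_i>0$, to $[i,1]$ by $k_i$ edges. Let $\alpha(s)$ be the vector with coordinates

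$$\alpha_\infty=1,\qquad \alpha_0=s,\qquad \alpha_{ij}=\mu_{ij}+\dots+\mu_{i\ell_i}\quad(1\le j\le\ell_i).$$

Finally, a *compression* of $D$ is a leading principal submatrix of a matrix similar to $D$.

**Theorem 1.2.** *Let $\mathbb K=\mathbb C$. For every configuration and every $r\ge0$ the following conditions are equivalent.*

i) *Some matrices belonging to the configuration have a product of rank $r$ and satisfy (1.1).*

ii) *Some matrices belonging to the configuration have a product of rank $r$ of which $A_n^+\cdots A_1^+$ is a $\{1\}$-inverse.*

iii) *The numbers $\delta,k_1,\dots,k_m$ are nonnegative, and there are invertible $r\times r$ compressions $S_i$ of $D_i$ with $\operatorname{rank}(S_1\cdots S_m-I)\le\delta$.*

iv) *The numbers $\delta,k_1,\dots,k_m$ are nonnegative, and $\alpha(r_*)$ is a root of $\mathcal G$.*

*For $\mathbb K=\mathbb R$, conditions i)–iii) are equivalent and imply iv). If $n\le3$, all four are equivalent.*

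Roots are defined in Section 5, together with an elementary test for iv). We do not prove that iv) is sufficient for real matrices when $n\ge4$.

By the theorem, the values of the oblique angles play no role and only their repetitions do. Table 1 shows how the permitted repetition grows with the number of factors. Section 7 derives it and gives closed forms of iv) for three factors and for non-repeated oblique angles.

| number of factors | (1.1) can be satisfied over $\mathbb C$ if and only if |
|---|---|
| $n=3$ | $t=1$ |
| $n=4$ | $t=1$, or $t=2$ and $r\ge3$ |
| $n=5$ | $2t\le r+\sqrt r$ |
| $n\ge6$ | $2t\le r+\sqrt{r^2-4r(r-1)/(n-1)}$ |

*Table 1. Here all $\rho_i=r$ and $\delta=1$. Each consecutive pair has a single oblique angle, of multiplicity $t$, where $1\le t\le r$.*

The equivalence of i)–iii) is proved directly in Sections 3 and 4. Condition iii) is a variant of the Deligne–Simpson problem on products of conjugacy classes. To solve it we use theorems of Crawley-Boevey [2] and of Crawley-Boevey and Shaw [3], which build on Katz's middle convolution [8]. The vertex $\infty$ is a device from [1], and the link with weights is modelled on Nakajima's work [10].

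## 2. Notation

We write $\mathcal C(A)$ and $\mathcal N(A)$ for the column space and the null space, $T_{[p]}$ for the leading $p\times p$ block of $T$, and $x_+=\max(x,0)$. The $0\times0$ matrix counts as invertible. A matrix $S$ is a compression of $D$ exactly when $S=\eta D\xi$ for some $\xi,\eta$ with $\eta\xi=I$.

Let the columns of $U_i$ and $V_i$ be orthonormal bases of $\mathcal U_i$ and $\mathcal V_i$. By the SVD they can be chosen so that

$$C_i:=V_i^*U_{i+1}=\begin{bmatrix}D_i^{1/2}&0\\0&0\end{bmatrix}\in\mathbb K^{r_i\times r_{i+1}}.$$

The matrices belonging to the configuration are $A_i=U_iG_iV_i^*$ with $G_i$ invertible, and then $A_i^+=V_iG_i^{-1}U_i^*$. Put $X_0=Y_0=I_{r_1}$ and

$$X_i=X_{i-1}G_iC_i,\qquad Y_i=C_i^*G_i^{-1}Y_{i-1}. \tag{2.1}$$

Then

$$A_1\cdots A_n=U_1X_mG_nV_n^*,\qquad A_n^+\cdots A_1^+=V_nG_n^{-1}Y_mU_1^*. \tag{2.2}$$

Call a matrix $R$ *elementary* if it is invertible and $\operatorname{rank}(R-I)\le1$. The next fact is standard.

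**Lemma 2.1.** *An invertible matrix $R$ is a product of $e$ elementary matrices if and only if $\operatorname{rank}(R-I)\le e$.*

*Proof.* Necessity follows from $PQ-I=(P-I)Q+(Q-I)$. Conversely, let $Rx\ne x$. Neither $x$ nor $Rx$ lies in $F=\mathcal N(R-I)$, so some row $v$ vanishing on $F$ has $vx=1$ and $vRx\neq0$. The matrix $I+(Rx-x)v$ is elementary and agrees with $R$ on $F\oplus\mathbb Kx$. Divide by it and use induction. ∎

## 3. Sufficient Condition

**Theorem 3.1.** *Over $\mathbb R$ or $\mathbb C$, condition iii) implies condition i).*

We construct the $G_i$ from left to right. Let $\xi$ consist of the first $r$ columns of $I_{r_1}$. Say that a pair $X\in\mathbb K^{r_1\times N}$, $Y\in\mathbb K^{N\times r_1}$ has *type* $(N,p,\Gamma)$ if

$$\operatorname{rank}X=\operatorname{rank}Y=\operatorname{rank}XY=p,\qquad \mathcal C(\xi)\subset\mathcal C(X),\qquad \Gamma=\xi^*XY\xi\ \text{ is invertible}.$$

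A *deletion* replaces $(X,Y)$ by $(XG,G^{-1}Y)$ for some invertible $G$, and then removes the last column of the first matrix and the last row of the second.

**Lemma 3.2.** *Let $(X,Y)$ have type $(N,p,\Gamma)$.*

a) *If $p>r$, some deletion gives type $(N-1,p-1,\Gamma)$.*

b) *If $N>p$ and $R\in\mathbb K^{r\times r}$ is elementary, some deletion gives type $(N-1,p,\Gamma R)$.*

c) *If $N=\rho_i$ and $S$ is an invertible $r\times r$ compression of $D_i$, then $(XGD_i^{1/2},D_i^{1/2}G^{-1}Y)$ has type $(N,p,\Gamma S)$ for some $G$.*

*Proof.* The assumptions give a decomposition

$$\mathbb K^N=\mathcal C(Y\xi)\oplus\big(\mathcal C(Y)\cap\mathcal N(\xi^*X)\big)\oplus\mathcal N(X)$$

with summands of dimensions $r$, $p-r$, $N-p$. Use an adapted basis that starts with the columns of $Y\xi$. Then for every $T\in\mathbb K^{N\times N}$,

$$\xi^*XTY\xi=\Gamma T_{[r]},\qquad \operatorname{rank}XTY=\operatorname{rank}T_{[p]}. \tag{3.1}$$

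A column $f$ and a row $g$ with $gf=1$ determine a deletion: let the columns of $G$ be a basis of $\mathcal N(g)$ followed by $f$. The new product is $X(I-fg)Y$.

a) Take $f\ne0$ in the middle summand. Since $Xf\ne0$ and $\xi^*Xf=0$, there is a row $\phi$ with $\phi\xi=0$ and $\phi Xf=1$. Put $g=\phi X$. The new $X$ has column space $\mathcal C(X)\cap\mathcal N(\phi)$, which has dimension $p-1$ and contains $\mathcal C(\xi)$. The new $Y$ has rank $p-1$ because $f\in\mathcal C(Y)$. The product changes by a matrix of rank at most one, so its rank is also $p-1$. The matrix $\Gamma$ is unchanged because $\xi^*Xf=0$.

b) Write $R=I-uv$. Extend the column $u$ by zeros and a last entry $1$ to get $f$. Extend the row $v$ by zeros and a last entry $1-vu$ to get $g$. Then $gf=1$ and $(I-fg)_{[p]}=R\oplus I$. By (3.1) the new product has rank $p$, and $\Gamma$ becomes $\Gamma R$. In particular both ranks, and hence $\mathcal C(X)$, are unchanged.

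c) Choose $T=GD_iG^{-1}$ with $T_{[r]}=S$. Conjugating $T$ by $I_r\oplus H$ conjugates the invertible Schur complement of $S$ by $H$. Every invertible matrix is similar to one with nonzero leading principal minors: use a triangular form, allowing over $\mathbb R$ diagonal $2\times2$ blocks with nonzero first entry. So we may assume that $T_{[p]}$ is invertible, and (3.1) applies. ∎

*Proof of Theorem 3.1.* Start with $(I,I)$, of type $(r_1,r_1,I)$. At stage $i=1,\dots,m$, make $r_i-\rho_i$ deletions, apply c) with $S_i$, and append zero columns and rows until $N=r_{i+1}$. Each stage has the form (2.1) for some invertible $G_i$.

There are $(r_1-r)+\delta$ deletions in total. Use a) for the first $r_1-r$ and b) for the remaining $\delta$. The latter is allowed because at those moments $p=r\le\rho_i<N$. Let $e_i$ be the number of deletions of kind b) at stage $i$.

By Lemma 2.1, $(S_1\cdots S_m)^{-1}=\widetilde R_1\cdots\widetilde R_m$, where $\widetilde R_i$ is a product of $e_i$ elementary matrices. The same is then true of

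$$R_i=(S_1\cdots S_{i-1})^{-1}\widetilde R_i(S_1\cdots S_{i-1}),$$

and we use its factors at stage $i$. The final pair $(X,Y)$ has $p=r$ and $\Gamma=R_1S_1\cdots R_mS_m=I$.

Hence $\mathcal C(X)=\mathcal C(\xi)$ and $XY\xi=\xi$, so $XYX=X$. Since $X$ is injective on $\mathcal C(Y)$, also $YXY=Y$. Every idempotent is similar to a Hermitian one. Replacing $G_1$ by $HG_1$ conjugates $XY$ by $H$ and leaves $YX$ unchanged, so we can make $XY$ Hermitian. Now choose $G_n$ so that $G_n^{-1}YXG_n$ is Hermitian. By (2.2), all four Penrose equations hold. ∎

## 4. Necessary Condition

**Theorem 4.1.** *Over $\mathbb R$ or $\mathbb C$, condition ii) implies condition iii).*

The construction above cannot simply be reversed, because for an arbitrary solution the intermediate matrices $\Gamma$ may be singular. We remove this difficulty by a deformation.

Fix integers $e_i\ge0$ and read indices modulo $m$. A *cycle* consists of matrices $\xi_i\in\mathbb K^{\rho_i\times r}$ and $\eta_i\in\mathbb K^{r\times\rho_i}$ of rank $r$, and matrices $P_i\in\mathbb K^{r\times e_i}$, $Q_i\in\mathbb K^{e_i\times r}$, such that

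$$\Phi_i:=\Gamma'_{i-1}-\Gamma_i-P_iQ_i=0,\qquad\text{where }\ \Gamma_i=\eta_i\xi_i,\quad \Gamma_i'=\eta_iD_i\xi_i, \tag{4.1}$$

and $\Gamma'_m$ is invertible. A cycle is *regular* if all $\Gamma_i$ and $\Gamma_i'$ are invertible.

**Lemma 4.2.** *Let the $D_i$ be any diagonalizable matrices with eigenvalues in $(0,1]$. If a cycle exists, then a regular cycle with the same sizes exists.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Call $z\neq0$ a *fixed vector* if $D_i\xi_iz=\xi_iz$ and $Q_iz=0$ for all $i$.

Suppose that there is a fixed vector. By (4.1), all $\Gamma_iz$ and $\Gamma'_iz$ equal one nonzero vector $z'$. The induced maps

$$\mathbb K^r/\mathbb Kz\longrightarrow\mathbb K^{\rho_i}/\mathbb K\xi_iz\longrightarrow\mathbb K^r/\mathbb Kz',$$

together with those induced by $P_i$ and $Q_i$, form a cycle of size $r-1$ for operators $\bar D_i$, where $D_i$ is similar to $1\oplus\bar D_i$. Take a regular cycle for the $\bar D_i$ and add the one-dimensional summand $\xi_i=\eta_i=1$, extending $P_i$ and $Q_i$ by zeros.

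Now suppose that some cycle has no fixed vector. This is an open condition. Among such cycles choose one maximizing $\sum_i(\operatorname{rank}\Gamma_i+\operatorname{rank}\Gamma_i')$. All differentials below are taken at this point, with respect to $\xi_i,\eta_i,P_i,Q_i$.

*Claim. Let $\Gamma$ be one of the $2m$ functions $\Gamma_i,\Gamma'_i$. If $r\times r$ matrices $M_i,Z$ satisfy*

$$\sum_i\operatorname{tr}(M_i\,d\Phi_i)=\operatorname{tr}(Z\,d\Gamma),\qquad \Gamma Z=0,$$

*then $Z=0$ and all $M_i=0$.*

Rewrite the first equation as

$$\sum_i\operatorname{tr}\big(L_i'\,d\Gamma_i'-L_i\,d\Gamma_i-M_i\,d(P_iQ_i)\big)=0.$$

Here $L_i=M_i$ and $L_i'=M_{i+1}$, except that one of these $2m$ equalities is modified by $\pm Z$. The coefficients of $d\xi_i$, $d\eta_i$ and $dP_i$ give

$$L_i'\eta_iD_i=L_i\eta_i,\qquad D_i\xi_iL_i'=\xi_iL_i,\qquad Q_iM_i=0. \tag{4.2}$$

Since $\eta_i$ is surjective, $\mathcal C(L_i')=\mathcal C(L_i)$. So in the cyclic sequence $M_1,L_1,L_1',M_2,\dots,L_m'$, neighbours have equal column spaces with at most one exception. Therefore all its members have the same column space $E$, and $\mathcal C(Z)\subset E$.

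By (4.2), $D_i\xi_iE=\xi_iE$. Define $T_i:E\to E$ by $D_i\xi_i=\xi_iT_i$ on $E$. It is diagonalizable with eigenvalues in $(0,1]$, and $T_iL_i'=L_i$. On $E$ we have $Q_i=0$, and so

$$\Gamma_i=\Gamma'_{i-1},\qquad \Gamma_i'=\Gamma_iT_i\qquad\text{on }E.$$

As $\Gamma_m'$ is injective, all these maps are injective on $E$. Thus $\Gamma Z=0$ forces $Z=0$.

Now $M_i=T_iM_{i+1}$, so $T_1\cdots T_m=I$. Taking determinants shows that every $T_i$ is the identity. Any nonzero vector of $E$ would then be a fixed vector. Hence $E=0$, which proves the claim.

With $Z=0$, the claim says that $\Phi=(\Phi_i)$ is a submersion at our point. So the nearby cycles form a manifold with tangent space $\mathcal N(d\Phi)$.

Suppose that one of the matrices $\Gamma$ has rank $p<r$. Choose a nonzero column $z$ and a nonzero row $\phi$ with $\Gamma z=0$ and $\phi\Gamma=0$. By the claim with $Z=z\phi$, the form $\phi\,d\Gamma\,z$ does not vanish on the tangent space. In suitable bases $\Gamma=I_p\oplus0$, and this form is the differential of the leading minor of order $p+1$. So some nearby cycle has $\operatorname{rank}\Gamma>p$, while no other rank drops. This contradicts maximality. ∎

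*Proof of Theorem 4.1.* By (2.2), $X_mY_mX_m=X_m$ and $\operatorname{rank}X_m=r$. Let the columns of $\xi$ be a basis of $\mathcal C(X_m)$, so that $X_mY_m\xi=\xi$. Write $I_{r_i}=[J_i\ \ F_i]$, where $J_i$ has $\rho_i$ columns. Then

$$\mathcal C(X_{i-1})=\mathcal C(X_i)+\mathcal C(X_{i-1}G_iF_i).$$

So the columns of the matrices $X_{i-1}G_iF_i$ span $\mathbb K^{r_1}$ modulo $\mathcal C(\xi)$. There are $r_1-r+\delta$ of them, whence $\delta\ge0$. Select $r_1-r$ of them that span a complement of $\mathcal C(\xi)$, and let $\eta$ be the left inverse of $\xi$ that annihilates them. Put

$$\eta_i=\eta X_{i-1}G_iJ_i,\qquad \xi_i=J_i^*G_i^{-1}Y_{i-1}\xi .$$

The matrices $\eta X_m$ and $Y_m\xi$ have rank $r$ and factor through $\eta_i$ and $\xi_i$, respectively. So $\eta_i$ and $\xi_i$ have rank $r$, and $k_i\ge0$. Moreover,

$$\eta X_iY_i\xi=\eta_iD_i\xi_i,\qquad \eta X_{i-1}Y_{i-1}\xi=\eta_i\xi_i+(\eta X_{i-1}G_iF_i)(F_i^*G_i^{-1}Y_{i-1}\xi).$$

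After omitting the annihilated columns, the last term has the form $P_iQ_i$ with $\sum e_i=\delta$. Since $\eta X_0Y_0\xi=I=\eta X_mY_m\xi$, we have a cycle.

By Lemma 4.2 we may replace it by a regular one. Then $S_i=(\Gamma_i^{-1}\eta_i)D_i\xi_i$ is an invertible compression of $D_i$, and $R_i=(\Gamma'_{i-1})^{-1}\Gamma_i$ satisfies $\operatorname{rank}(R_i-I)\le e_i$. The product $R_1S_1\cdots R_mS_m$ telescopes to $I$. Replacing the $R_i$ by $I$ one at a time gives $\operatorname{rank}(S_1\cdots S_m-I)\le\delta$. ∎

## 5. Roots and Weights

Let $\epsilon_x$ be the coordinate vector of a vertex $x$ of $\mathcal G$. Define a symmetric bilinear form by $(\epsilon_x,\epsilon_x)=2$ and, for $x\ne y$, by letting $-(\epsilon_x,\epsilon_y)$ be the number of edges between $x$ and $y$. The *reflections* are $\sigma_x\alpha=\alpha-(\alpha,\epsilon_x)\epsilon_x$.

The *fundamental region* consists of the nonzero integer vectors $\alpha\ge0$ with connected support and $(\alpha,\epsilon_x)\le0$ for all $x$. A *root* is, up to sign, a vector obtained by reflections from some $\epsilon_x$ or from the fundamental region. Every root has connected support, has coordinates of one sign, and satisfies $(\alpha,\alpha)\le2$; see [7, Chapters 1 and 5].

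From now on $\alpha$ denotes an integer vector with $\alpha_\infty=1$. Call it *dominant* if $\alpha\ge0$, its support is connected, and $(\alpha,\epsilon_x)\le0$ for all $x\neq\infty$. Its $i$-th *list* is

$$\nu_{i0}=\alpha_0+k_i-\alpha_{i1},\qquad \nu_{ij}=\alpha_{ij}-\alpha_{i,j+1}\quad(1\le j\le\ell_i),$$

where $\alpha_{i,\ell_i+1}=0$. The lists of $\alpha(s)$ are $(\mu_{i0}-r+s,\mu_{i1},\dots,\mu_{i\ell_i})$.

**Test.** Start with $s=\alpha_0$ and the lists of $\alpha$.

1. If $s$ or an entry of some list is negative, reject.
2. Sort each list in nonincreasing order. Let $v_i$ be the sum of all entries of the $i$-th list except the first. Put $\Delta=2s-\delta-\sum v_i$.
3. If $\Delta>0$, subtract $\Delta$ from $s$ and from the first entry of each list, and return to step 1.
4. Otherwise accept if $s=0$ or $\delta+\sum k_iv_i>0$, and reject if not.

Let $W$ be generated by the $\sigma_x$ with $x\ne\infty$. Consider the Kac–Moody algebra of the star $\mathcal G\setminus\{\infty\}$, with simple roots $\beta_x$ and fundamental weights $\Lambda_x$. Let $L(\Lambda)$ be its irreducible module of highest weight

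$$\Lambda=\delta\Lambda_0+\sum_{\ell_i>0}k_i\Lambda_{[i,1]}.$$

**Lemma 5.1.** *The following conditions are equivalent.*

a) *$\alpha$ is a root.*

b) *The orbit $W\alpha$ contains a dominant vector.*

c) *$\Lambda-\sum_{x\ne\infty}\alpha_x\beta_x$ is a weight of $L(\Lambda)$.*

d) *The test accepts $\alpha$.*

*Proof.* If $\alpha$ is a root, then $W\alpha$ consists of positive roots, and one with the least sum of coordinates is dominant.

Conversely, a dominant vector is a root. We show this for any graph with a distinguished vertex, by induction on the size of the support. If $(\alpha,\epsilon_\infty)\le0$, then $\alpha$ is in the fundamental region. If $(\alpha,\epsilon_\infty)=2$, then $\alpha=\epsilon_\infty$. If $(\alpha,\epsilon_\infty)=1$, then $\infty$ is joined to the rest of the support by a single edge, ending at a vertex $x$ with $\alpha_x=1$. In that case $\sigma_\infty\alpha=\alpha-\epsilon_\infty$ is dominant with $x$ as the distinguished vertex.

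The equivalence of b) and c) is [7, Proposition 11.2(a)].

Finally, $\sigma_{[i,j]}$ exchanges $\nu_{i,j-1}$ and $\nu_{ij}$, and step 3 is $\sigma_0$. So the test moves within $W\alpha$, and it stops because $s$ decreases. A root is never rejected in step 1, since a negative entry could be moved to the end of its list, giving a negative coordinate. Step 4 is reached at a nonnegative vector with $(\alpha,\epsilon_x)\le0$ for $x\ne\infty$, and it accepts exactly when the support is connected. ∎

**Corollary 5.2.** *The vector $\alpha(s)$ is a root for some $s\le r$ if and only if $\alpha(r_*)$ is a root.*

*Proof.* The weights of $L(\Lambda)$ on a line parallel to $\beta_0$ form an unbroken string, invariant under the reflection in $\beta_0$ [7, Proposition 3.6]. So the integers $s$ for which $\alpha(s)$ is a root form an interval, possibly empty, symmetric about $(\delta+\sum t_i)/2$. ∎

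## 6. Geometric Equivalent Condition

It remains to compare iii) with iv). For the induction we must allow arbitrary eigenvalues.

Fix $\alpha\ge0$ and nonzero scalars $q_x$ for $x\neq\infty$. Define $\lambda_{i0}=1$ and $\lambda_{ij}=\lambda_{i,j-1}/q_{ij}$. Take spaces $E_x$ of dimensions $\alpha_x$, and put $E_{i0}=E_0$ and $E_{i,\ell_i+1}=0$. A *solution of dimension $\alpha$* consists of maps $a_{ij}:E_{ij}\to E_{i,j-1}$ and $b_{ij}:E_{i,j-1}\to E_{ij}$ such that all $I+a_{ij}b_{ij}$ are invertible and

$$\operatorname{rank}\Big(\prod_{i=1}^m(I+a_{i1}b_{i1})-q_0I\Big)\le\delta, \tag{6.1}$$

$$\operatorname{rank}\big(I+a_{i,j+1}b_{i,j+1}-q_{ij}(I+b_{ij}a_{ij})\big)\le\begin{cases}k_i,&j=1,\\0,&j\ge2,\end{cases} \tag{6.2}$$

for $1\le j\le\ell_i$.

Write $q^\alpha=\prod_x q_x^{\alpha_x}$ and define $q_\infty$ by $q^\alpha=1$. Orient the edges of $\mathcal G$ away from $\infty$ and, along the arms, towards $0$. A representation of the *multiplicative preprojective algebra* [3] assigns a space to each vertex. To each edge it assigns a forward map $a$ and a backward map $b$ with $I+ab$ invertible, subject to

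$$\prod_{\text{edges into }x}(I+ab)\prod_{\text{edges out of }x}(I+ba)^{-1}=q_xI\qquad\text{for every vertex }x.$$

We put the edges from $\infty$ first in these products. They contribute arbitrary elementary matrices, because $\alpha_\infty=1$. The scalar relation at $\infty$ follows from the others by taking determinants. So, by Lemma 2.1, *a solution of dimension $\alpha$ exists if and only if a representation of dimension $\alpha$ exists.*

**Theorem 6.1 (Crawley-Boevey and Shaw [3, Lemma 1.5, Theorems 1.7 and 1.8]).** *Over any field the following hold.*

a) *The dimension vector $\gamma$ of any representation satisfies $q^\gamma=1$.*

b) *If $q_x\ne1$, the representations for $q$ are equivalent to those for the parameter $q'$ defined by $q'^{\,\gamma}=q^{\sigma_x\gamma}$. The equivalence acts on dimension vectors by $\sigma_x$.*

c) *The dimension vector of a simple representation is a root.*

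Say that an operator $T$ has the *pattern* $[\lambda_0:\nu_0,\dots,\lambda_\ell:\nu_\ell]$ if there is a flag $F_0\supset\dots\supset F_{\ell+1}=0$, starting with the whole space, such that

$$\dim F_j/F_{j+1}=\nu_j,\qquad (T-\lambda_jI)F_j\subset F_{j+1}.$$

The $\lambda_j$ are nonzero and need not be distinct. A pattern is *sorted* if $\nu_0\ge\nu_1\ge\cdots$.

The *standard class* of a sorted pattern is the similarity class of the direct sum of the companion matrices of $\prod_{j:\,\nu_j\ge p}(x-\lambda_j)$, for $p=1,\dots,\nu_0$. Its members have the pattern, have eigenspaces of dimension at most $\nu_0$, and satisfy $\operatorname{rank}\prod_{l<j}(T-\lambda_lI)=\sum_{l\ge j}\nu_l$. Applied to standard classes, [2, Theorems 1.3 and 2.1] give the following statement. Its inequality places the associated vector in the fundamental region of a star.

**Theorem 6.2 (Crawley-Boevey).** *Suppose that sorted complex patterns $[\lambda_{ij}:\nu_{ij}]_j$ of size $s\ge1$ satisfy $\sum_i(s-\nu_{i0})\ge2s$ and $\prod_{i,j}\lambda_{ij}^{\nu_{ij}}=1$. Then there are complex matrices with these patterns whose product is $I$.*

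Call an invertible operator $S$ on $E_0$ *$i$-admissible* if $S=I+a_{i1}b_{i1}$ for some maps on the $i$-th arm that satisfy (6.2) and the invertibility requirement. If $\ell_i=0$, this means $S=I$.

**Lemma 6.3.** *Assume that the $i$-th list of $\alpha$ is nonnegative, and omit the index $i$. Let $S$ be an invertible operator on $E_0$.*

a) *$S$ is admissible if there are a subspace $F\supset\mathcal C(S-I)$ and an operator $H$ on $F$ with pattern $[\lambda_1:\nu_1,\dots,\lambda_\ell:\nu_\ell]$ such that $\operatorname{rank}(H-S|_F)\le k$.*

b) *$S$ is admissible if it is a compression of an operator $T$ with pattern $[\lambda_0:\nu_0,\dots,\lambda_\ell:\nu_\ell]$.*

c) *If $\lambda_0,\dots,\lambda_\ell$ are distinct and $S$ is admissible, then $S$ is a compression of the diagonal matrix with that pattern.*

*Proof.* The case $\ell=0$ is trivial. Let $H$ have the pattern in a), with flag $E_1\supset E_2\supset\cdots$. For $j\ge1$, let $a_{j+1}$ be the inclusion and let $b_{j+1}=\lambda_j^{-1}H-I$. Then (6.2) holds for $j\ge2$, and for $j=1$ it reads

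$$\operatorname{rank}(H-I-b_1a_1)\le k.$$

For a), take the inclusion as $a_1$, and $b_1=S-I$.

For b), write $S=\eta T\xi$ with $\eta\xi=I$. Take $H=T|_{F_1}$, $a_1=\eta|_{F_1}$ and $b_1=(T-I)\xi$. Then $H-I-b_1a_1$ is a restriction of $(T-I)(I-\xi\eta)$, which has rank at most $k$.

For c), recall that if $ba$ is invertible, then $ab$ is similar to $ba\oplus0$. Put $H_j=\lambda_j(I+a_{j+1}b_{j+1})$. Then $H_\ell=\lambda_\ell I$, and $H_j=\lambda_{j-1}(I+b_ja_j)$ for $j\ge2$. By downward induction, $H_j$ is similar to $\bigoplus_{l\ge j}\lambda_lI_{\nu_l}$ for all $j\ge1$. By (6.2) there are $a':E_1\to\mathbb K^k$ and $b':\mathbb K^k\to E_1$ with

$$H_1-I=\hat b\hat a,\qquad \hat a=\begin{bmatrix}a_1\\a'\end{bmatrix},\qquad \hat b=\begin{bmatrix}b_1&b'\end{bmatrix}.$$

Since $H_1-I$ is invertible, $I+\hat a\hat b$ is similar to $H_1\oplus I_{\nu_0}$. Its leading block is $S$. ∎

**Lemma 6.4.** *Let $\mathcal O_1,\dots,\mathcal O_p$ be similarity classes in $GL_s(\mathbb C)$, $s\ge1$. Suppose that all eigenspaces of members of $\mathcal O_i$ have codimension at least $v_i$, and $\sum v_i\ge s$. Then some product $P=S_1\cdots S_p$ with $S_i\in\mathcal O_i$ is nonderogatory.*

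*Proof.* Subspaces in general position whose codimensions add up to at least $s$ meet in zero. So on a dense open subset of $\prod\mathcal O_i$, the $S_i$ have no common eigenvector. On a smaller nonempty open set, the distinct eigenvalues of $P$ are holomorphic and have constant geometric multiplicities.

Suppose that one of them, $\lambda$, has geometric multiplicity at least two. Choose locally a holomorphic eigenvector $z$. At any point there is a left eigenvector $\phi\ne0$ for $\lambda$ with $\phi z=0$. Differentiating $Pz=\lambda z$ gives $\phi\,dP\,z=0$.

Put $z_i=S_{i+1}\cdots S_pz$ and $\phi_i=\phi S_1\cdots S_{i-1}$. The variation $dS_i=ZS_i-S_iZ$ gives $\phi_iZS_iz_i=\phi_iS_iZz_i$ for all $Z$. Hence $S_iz_i$ is a multiple of $z_i$ for every $i$. Thus $z$ is a common eigenvector, a contradiction. ∎

The next lemma is a multiplicative analogue of the nonemptiness of Nakajima's quiver varieties [10]. Since $\mathcal G$ need not be a star, Theorem 6.2 does not apply to it directly.

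**Lemma 6.5.** *If $\alpha$ is a root with $\alpha_\infty=1$, then for every $q$ there is a complex solution of dimension $\alpha$. If $m\le2$ and $q$ is real, there is a real solution.*

*Proof. Step 1.* We may take $k_i=0$ on empty arms. The module $L(\Lambda)$ is a subquotient of a tensor product of fundamental modules, so each of its weights is a sum of weights of those modules. Under direct sums of solutions, the dimensions and the bounds $\delta,k_i$ add. By Lemma 5.1 it suffices to treat the case $\delta+\sum k_i=1$. (If $\Lambda=0$, then $\alpha=\epsilon_\infty$ and the zero spaces form a solution.)

*Step 2.* We use induction on the sum of the coordinates of $\alpha$, for all $q$ at once. Suppose that $(\alpha,\epsilon_x)>0$ for some $x\ne\infty$. Then $\sigma_x\alpha$ is a smaller root. If $q_x\neq1$, apply Theorem 6.1 b). If $q_x=1$, take a solution of dimension $\sigma_x\alpha$ and enlarge $E_x$, extending all maps by zero. So we may assume that $\alpha$ is dominant.

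These two steps also work over $\mathbb R$. If $m\le2$, the star is a Dynkin diagram of type $A$, and the weights of each fundamental module form one Weyl group orbit. The only dominant vector is then $\epsilon_\infty$. This proves the real statement.

*Step 3.* Let $\alpha$ be dominant, and put $s=\alpha_0$ and $v_i=\alpha_{i1}$. All lists are nonnegative and sorted, and

$$\delta+\sum v_i\ge2s.$$

We need $i$-admissible matrices $S_i$ with $\operatorname{rank}(S_1\cdots S_m-q_0I)\le\delta$. If $s\le\delta$, this bound is automatic, and by Lemma 6.3 b) we may take leading blocks of diagonal matrices. Assume now that $s>\delta$. When $k_i=0$, every matrix with the pattern $[\lambda_{ij}:\nu_{ij}]_j$ is $i$-admissible.

*Case 1: $\delta=1$.* Add a pattern $[q_0^{-1}:s-1,\ \zeta:1]$, with $\zeta$ chosen to satisfy the determinant condition. Theorem 6.2 gives $S_0S_1\cdots S_m=I$ with $\operatorname{rank}(q_0S_0-I)\le1$, as required.

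In the remaining cases $\delta=0$ and $k_c=1$ for a single $c$. Write $\lambda_j,\nu_j$ for $\lambda_{cj},\nu_{cj}$, and let $h$ be the last index with $\nu_h>0$. Since the support is connected, $h\ge1$.

*Case 2: $\nu_0\ge2$.* For $S_c$ use the pattern

$$[1:\nu_0-1,\ \lambda_1:\nu_1-1,\ \dots,\ \lambda_h:\nu_h-1,\ \zeta_1:1,\ \dots,\ \zeta_h:1],$$

omitting terms of multiplicity zero. It is sorted and has size $s$, and $s-(\nu_0-1)=v_c$. Choose the $\zeta_j$ to satisfy the determinant condition. If $h\ge2$, also choose them distinct from each other and from all the $\lambda_j$. Theorem 6.2, with the extra scalar pattern $[q_0^{-1}:s]$, gives $S_1\cdots S_m=q_0I$.

Let $B$ be the restriction of $S_c$ to the member $F_1$ of its flag. If $h=1$, then $\operatorname{rank}(B-\lambda_1I)\le1$, and we take $H=\lambda_1I$. If $h\ge2$, then $B=B'\oplus B''$, where $B'$ has pattern $[\lambda_j:\nu_j-1]_{j=1}^h$ and $B''$ has the simple eigenvalues $\zeta_j$. As $B''$ is similar to a companion matrix, a change of rank at most one turns it into an operator $H''$ with eigenvalues $\lambda_1,\dots,\lambda_h$. We then take $H=B'\oplus H''$. In both situations, Lemma 6.3 a) shows that $S_c$ is admissible.

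*Case 3: $\nu_0=1$.* Then $h=v_c=s$ and $\nu_1=\dots=\nu_s=1$. The companion matrix argument, with $F=E_0$, shows that every invertible nonderogatory matrix is $c$-admissible. Also $\sum_{i\ne c}v_i\ge s$. By Lemma 6.4, the other $S_i$ can be chosen in their standard classes so that $P=S_{c+1}\cdots S_mS_1\cdots S_{c-1}$ is nonderogatory. Take $S_c=q_0P^{-1}$. ∎

*Proof of Theorem 1.2.* Clearly i) implies ii), so Theorems 3.1 and 4.1 show that i)–iii) are equivalent.

Assume that $\delta,k_i\ge0$. Take $q_0=1$ and $\lambda_{ij}=\cos^2\theta_{ij}$, so that every $q_{ij}>1$. By Lemma 6.3 b) and c), condition iii) holds if and only if there is a solution of dimension $\alpha(r)$.

Suppose that there is one, and consider the composition factors of a corresponding representation. Exactly one of them is nonzero at $\infty$. The dimension vector $\gamma$ of any other satisfies $\prod q_{ij}^{\gamma_{ij}}=1$ by Theorem 6.1 a), so it is a multiple of $\epsilon_0$. The distinguished factor therefore has dimension $\alpha(s)$ for some $s\le r$. By Theorem 6.1 c) and Corollary 5.2, $\alpha(r_*)$ is a root.

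Conversely, let $\alpha(r_*)$ be a root, and assume that $\mathbb K=\mathbb C$ or $n\le3$. Lemma 6.5 gives a solution of dimension $\alpha(r_*)$. Since $q_0=1$, we can enlarge $E_0$ to dimension $r$, extending all maps by zero. ∎

## 7. Miscellaneous

In this section $\delta,k_i\ge0$. Call a configuration *realizable* if it satisfies condition i) for the given $r$.

**Corollary 7.1 (three factors).** *Let $n=3$, let $\mathbb K=\mathbb R$ or $\mathbb C$, and put $w=r_2-r$. The configuration is realizable if and only if*

$$|\mu_{10}-\mu_{20}|\le w,\qquad \mu_{ij}\le w\quad(j\ge1),$$

*and, for both $c=\rho_1-r$ and $c=r_2-\rho_2$,*

$$\max(\mu_{10}-c,\ \mu_{20}-w+c,\ 0)+\sum_{j\ge1}(\mu_{1j}-c)_++\sum_{j\ge1}(\mu_{2j}-w+c)_+\le r.$$

*Proof.* The star is a path, and $w=k_1+\delta+k_2$. Let $\nu_{ij}$ be the lists of $\alpha(r_*)$. In the standard coordinates of $\mathfrak{gl}_{\ell_1+\ell_2+2}$, the highest weight and the vector in Lemma 5.1 c) are

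$$\Lambda=(\underbrace{w,\dots,w}_{\ell_1},\ \delta+k_2,\ k_2,\ \underbrace{0,\dots,0}_{\ell_2}),\qquad \omega=(w-\nu_{1\ell_1},\dots,w-\nu_{10},\ \nu_{20},\dots,\nu_{2\ell_2}).$$

They have the same sum. So $\omega$ is a weight exactly when it is majorized by $\Lambda$, that is, when $\sum_p(\omega_p-x)_+\le\sum_p(\Lambda_p-x)_+$ for all real $x$. By convexity it suffices to check $x=0,\ k_2,\ \delta+k_2,\ w$.

The values $0$ and $w$ say that all $\nu_{ij}$ lie in $[0,w]$. The other two are $x=w-c$, and they give

$$\sum_{j\ge0}(\nu_{1j}-c)_++\sum_{j\ge0}(\nu_{2j}-w+c)_+\le r_*. \tag{7.1}$$

Put $y_1=\mu_{10}-c$ and $y_2=\mu_{20}-w+c$. Then $u=r-r_*$ equals $\lceil(y_1+y_2)/2\rceil_+$, and $\nu_{i0}=\mu_{i0}-u$. The numbers $\nu_{10},\nu_{20}$ have sum at most $w$, and they are nonnegative exactly when $|\mu_{10}-\mu_{20}|\le w$. Finally,

$$u+(y_1-u)_++(y_2-u)_+=\max(y_1,y_2,0).$$

So adding $u$ to both sides of (7.1) gives the stated inequality. ∎

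**Corollary 7.2 (non-repeated angles).** *Let $\mathbb K=\mathbb C$. Suppose that there is at least one oblique angle and that $\mu_{ij}=1$ for all $j\ge1$. The configuration is realizable if and only if*

$$\delta+\sum_ik_it_i>0\qquad\text{and}\qquad t_i\le\delta+2k_i+\sum_{l\ne i}t_l\quad\text{for all }i.$$

*Proof.* The first condition is needed for $\alpha(r_*)$ to have connected support. The second says that the first entries $r_*+k_i-t_i$ of its lists are nonnegative. So both are necessary.

For sufficiency, we show by induction on $s\ge0$ that the test accepts whenever:

- each list is a nonnegative entry followed by $t_i$ ones and possibly zeros;
- $2s\le\delta+\sum t_i$;
- $s=0$ or $\delta+\sum k_it_i>0$.

This is clear for $s=0$. Let $s\ge1$. After sorting we have $v_i=t_i$, unless the first entry was zero, in which case $v_i=t_i-1=s+k_i-1$. Hence $\delta+\sum k_iv_i>0$, and the test accepts if $\Delta\le0$.

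If at most one first entry was zero, then $\Delta\le1$. If those of two lists $i,j$ were zero, then again

$$\Delta=2-\delta-k_i-k_j-\sum_{l\ne i,j}v_l\le1.$$

When $\Delta=1$, step 3 leads to a state of the same kind, with $s-1$ and $v_i$ in place of $s$ and $t_i$. ∎

**Remark 7.3.** Let $r\ge1$. If $r_2=\dots=r_{n-1}=r$, then $\delta$ and all $k_i$ vanish, and the law permits only the angles $0$ and $\pi/2$. For $n=2$ this assumption is empty, which recovers the angle condition of [9]. If instead some interior factor has rank greater than $r$, then $\delta$ or some $k_i$ is positive. Corollary 7.2 then permits, over $\mathbb C$, a single oblique angle of any size at a suitable position.

**Example 7.4.** We derive Table 1. Let $\mathbb K=\mathbb C$, $n\ge3$, $r_2=r+1$, and let all other $r_i$ and all $\rho_i$ equal $r$. Let $\ell_i=1$ and $\mu_{i1}=t$ for all $i$. Then $\delta=1$, $k_i=0$, and

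$$f(s,t):=\tfrac12\big(\alpha(s),\alpha(s)\big)-1=s(s-1)-mt(s-t).$$

If $\alpha(s)$ is a root, then $f\le0$.

Conversely, $\sigma_0$ sends $s$ to $s'=mt+1-s$, and the product of the arm reflections sends $t$ to $t'=s-t$. Both preserve $f$. Since

$$f=mt^2-ss'=s(s-1)-mtt',$$

they preserve the set of nonnegative integer pairs with $f\le0$. In any orbit in this set, a pair minimizing $s+t$ gives a dominant vector. So the configuration is realizable exactly when $f(s,t)\le0$ for some integer $0\le s\le r$.

For $m=2$ this means $t=1$. For $m=3$ it means $t=1$, or $t=2$ and $r\ge3$. For $m\ge4$ it means

$$2t\le r+\sqrt{r^2-4r(r-1)/m}.$$

Indeed, necessity follows because the right side increases with $r$, and sufficiency follows by taking $s=\min(r,2t)$.

For five factors the largest multiplicity is $\lfloor(r+\sqrt r)/2\rfloor$, which does not stay within a bounded distance of any linear function of $r$. Hence, unlike in Corollary 7.1, no finite system of linear inequalities in the ranks and multiplicities describes the answer.

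## 8. MATLAB Code

The following function transcribes condition iv) and the test of Section 5. None of the proofs depends on it.

```matlab
function ok = rol_angles(rk, mu, r)
% rk(i) = r_i,  mu{i} = [mu_i0, mu_i1, ...],  r = rank of the product
rho = cellfun(@sum, mu);  k = rho - r;
delta = r + sum(rk(2:end-1)) - sum(rho);
ok = false;
if delta < 0 || any(k < 0), return; end
rest = @(L) cellfun(@(x) sum(x(2:end)), L);
s = r;
d = max(0, r - floor((delta + sum(rest(mu)))/2));   % r - r_*
while true
    s = s - d;
    for i = 1:numel(mu)
        mu{i}(1) = mu{i}(1) - d;
        mu{i} = sort(mu{i}, 'descend');
    end
    if s < 0 || any(cellfun(@min, mu) < 0), return; end
    v = rest(mu);
    d = 2*s - delta - sum(v);
    if d <= 0
        ok = (s == 0) || (delta + sum(k.*v) > 0);
        return
    end
end
end
```
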